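\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{Minimax Regret up to Constants for Contextual Bandits\\ with Deficient Support and a Budget of Reward Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study disjoint linear contextual bandits with $K$ actions and i.i.d.\ contexts in $\mathbb R^d$ from an unknown distribution. Logged data determine the reward of action $a$ to accuracy $\epsilon_a$, where $\epsilon_1\ge\dots\ge\epsilon_K\ge\epsilon_{K+1}=0$, and the learner may observe only $B$ rewards in $T$ rounds. We prove that the minimax regret is
\[
\Theta\Big(T\min_{0\le m\le K}\Big\{\epsilon_{m+1}+\sqrt{d\,m\min\{d,\log(em)\}/B}\Big\}\Big)
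\]
with universal constants, for all values of the parameters. Without logged data or a budget, the rate is $\min\{T,\sqrt{dKT\min\{d,\log K\}}\}$. Even in this case, the upper bound removes the logarithms of $T$ from earlier guarantees, and the lower bound exceeds the familiar $\sqrt{dKT}$ by an unbounded factor.
\end{abstract}

\section{Introduction}
A recommender system with a large catalogue typically has good logged data on some items and almost none on the rest. Offline learning cannot find an optimal policy under such \emph{deficient support} \cite{sachdeva}. New rewards must be collected online, and each of them may be expensive.

Tran-The et al.\ \cite{tranthe} studied this situation in the disjoint linear model of \cite{li10}. Suppose that the parameters of $L$ of the $K$ actions are known to accuracy $\epsilon$, and that contexts have norm at most $S_x$. Their Theorem 2 states a regret of
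\begin{equation}\label{eq:source}
\mathcal O\big(\epsilon S_x(T-T')+\sqrt{(K-L)T'}\big),
\end{equation}
where $T'$ is the number of reward calls. The notation hides a factor $d$ and logarithms of $K$ and $T$. The learner does not control $T'$, which can equal $T$, and no lower bound is given. Later results narrow the gap, but to our knowledge the order of the minimax regret was unknown even for $L=0$ and unlimited calls.

In this paper we determine that order. Our contributions are the following.
\begin{itemize}
\item We give two polynomial-time algorithms for learning $m$ actions online. Their regrets over $n$ rounds are $\mathcal O(\sqrt{dmn\log(em)})$ and $\mathcal O(d\sqrt{mn})$. There are no hidden logarithms or lower-order terms, and the context distribution is unknown and arbitrary (Sections 4.1 and 4.2).
\item We combine them with offline estimates under a hard budget of reward calls, in expectation and with high probability (Section 4.3).
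\item We prove a matching lower bound for every dimension, number of actions, budget and accuracy profile (Section 5). In multi-armed bandits the factor $\sqrt{\log K}$ can be removed \cite{moss}. With contexts it turns out to be necessary while $\log K\le d$, and it stops growing beyond that point.
\end{itemize}

\section{Related Works}
The disjoint model is a linear contextual bandit of dimension $D=dK$. The algorithm of Li, Wang and Zhou \cite{lwz} therefore has regret $\sqrt{dKT\log K\log T}$ up to iterated logarithms. OFUL \cite{oful} with one ellipsoid per action, as in \cite{tranthe}, has regret $\mathcal O(d\sqrt{KT}\log(KT))$. The bounds for i.i.d.\ contexts in \cite{hanna,ruan,zjz} also contain logarithms of $T$. Neu and Olkhovskaya \cite{neu} treat the disjoint model with adversarial parameters and a known context distribution. They obtain $\mathcal O(\sqrt{dKT\log K\log T})$ for large $T$ and quote $\sqrt{dKT}$ as the best known lower bound. The lower bounds of \cite{lwz,jin} concern freely chosen, non-i.i.d.\ action features and do not apply to our model.

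Efroni et al.\ \cite{efroni} study budgets on reward observations. They prove $\tilde{\mathcal O}(DT/\sqrt B)$ for linear bandits and $\Omega(\min\{T,T\sqrt{K/B}\})$ for multi-armed bandits. Our way of acting once the budget is spent is their greedy reduction. Recent work on offline-to-online bandits \cite{cheung,vijayan,chandak,han26} expresses regret through sample counts or the offline Gram matrix. We instead follow \cite{tranthe} and summarize the log by estimates and their accuracies.

Several of our tools are borrowed. Elimination and largest-width sampling for i.i.d.\ contexts appear in \cite{ruan,zanette,zjz}. Confidence levels that are relaxed as learning proceeds appear in \cite{moss,auer,lwz}. Our lower bound adapts the soft-covering idea of information theory \cite{hanverdu,cuff} to adaptive measurements.

\section{Problem Setting}
\subsection{Contextual Bandit}
There are $K\ge2$ actions. In round $t$ the learner sees a context $x_t\in\mathbb R^d$ drawn from an unknown distribution $P$, and chooses an action $a_t$. It may then make a \emph{reward call}, which reveals
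\[
r_t=f_{a_t}(x_t)+\eta_{t,a_t},\qquad f_a(x)=\langle x,\theta_a\rangle .
\]
The tuples $(x_t,\eta_{t,1},\dots,\eta_{t,K})$ are i.i.d., and each $\eta_{t,a}$ is centered and $1$-subgaussian given $x_t$. We assume $|f_a(x)|\le1$ for $P$-almost every $x$. No bound on $\|x\|$ or $\|\theta_a\|$ is needed. The letters $c,C$ denote positive universal constants that may change from line to line.

\subsubsection{Performance Measure}
The learner may make at most $B$ reward calls, where $1\le B\le T$. All rounds count towards the regret
\[
R_T=\sum_{t=1}^T\Big(\max_a f_a(x_t)-f_{a_t}(x_t)\Big).
\]

\subsection{Support Deficiency}
We condition on the logged data. They provide estimates $\hat\theta_a$ and accuracies $\epsilon_a\in[0,1]$ such that
\begin{equation}\label{eq:acc}
|\langle x,\hat\theta_a-\theta_a\rangle|\le\epsilon_a\quad\text{for $P$-almost every }x .
\end{equation}
An unsupported action has $\hat\theta_a=0$ and $\epsilon_a=1$. An $\epsilon$-supported action in the sense of \cite{tranthe} satisfies \eqref{eq:acc} with $\epsilon_a=\epsilon S_x$. We order the actions so that $\epsilon_1\ge\dots\ge\epsilon_K$, and put $\epsilon_{K+1}=0$. The minimax regret $R^*$ is the infimum over learners of the supremum of $\E R_T$ over all instances and estimates satisfying these assumptions. We write
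\[
\kappa_m=\min\{d,\log(em)\},\qquad \gamma_m=\sqrt{dm\kappa_m/B},\qquad\gamma_0=0 .
\]

\section{Policy Learning Algorithms}
Proofs are deferred to the Supplementary Material.

Fix $1\le m\le K$. We learn the actions $1,\dots,m$ online and merge the others into one action, called $0$. Its value $f_0(x)$ is the known number $\max_{a>m}\langle x,\hat\theta_a\rangle$, clipped to $[-1,1]$. Playing $0$ means playing the maximizer without a call. If $m=K$, we set $f_0=-1$ and play any action. Define
\[
F(x)=\max_{0\le a\le m}f_a(x),\qquad \bar R_n=\sum_{t\le n}\big(F(x_t)-f_{a_t}(x_t)\big),
\]
where now $a_t\in\{0,\dots,m\}$. By \eqref{eq:acc}, the best true mean reward is at most $F+\epsilon_{m+1}$, and playing $0$ earns at least $f_0-\epsilon_{m+1}$. Hence
\begin{equation}\label{eq:red}
R_T\le 2\epsilon_{m+1}T+\bar R_T .
\end{equation}

Both algorithms take a horizon $n$ and are stopped after $n$ rounds. They use epochs $j=0,\dots,J$, where $J=\lceil\log_2n\rceil$, and we put $n_j=2^j$. A \emph{pilot of size $s$} plays and calls each action $a\in\{1,\dots,m\}$ in $s$ consecutive rounds. It returns $W_a=\sum x_tx_t^\top$ and $p_a=\sum r_tx_t$, summed over those rounds. We say that $a$ \emph{covers} $x$ if $xx^\top\preceq W_a$.

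The algorithms keep statistics $(V_a,y_a)$ and estimates $\hat f_a(x)=x^\top V_a^{-1}y_a$. To \emph{update} $a$ is to call the reward and add $(x_tx_t^\top,r_tx_t)$ to $(V_a,y_a)$. An action is updated or evaluated only at contexts it covers. So $V_a$ has the same range as $W_a$, and all inverses and determinants are taken on this range.

\subsection{mELIM Algorithm}
Algorithm \ref{alg:elim} keeps a set $S_j(x)$ of surviving actions for each context. The width of $a$ at $x$ is $\|x\|_{V_a^{-1}}$. Action $0$ has width zero and $\hat f_0=f_0$.

\begin{algorithm}[ht]
\caption{mELIM}\label{alg:elim}
\begin{algorithmic}[1]
\STATE $S_0(x)=\{0,\dots,m\}$, \ $q=\lceil\log_2(2m)\rceil$, \ $\beta_j=\sqrt{2\log(2m2^{J-j})}$
\FOR{$j=0,\dots,J$}
\STATE run a new pilot of size $q\lfloor\sqrt{dn_j/(mq)}\rfloor$ and set $(V_a,y_a)=(W_a,p_a)$
\STATE let $G_j$ be the set of contexts covered by all of $1,\dots,m$
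\FOR{$n_j$ rounds}
\STATE if $x_t\in G_j$, play an action of largest width in $S_j(x_t)$, and update it unless it is $0$
\STATE if $x_t\notin G_j$, play $0$
\ENDFOR
\STATE for $x\in G_j$, let $w_j(x)$ be the largest width in $S_j(x)$, and set\\
\quad $S_{j+1}(x)=\{a\in S_j(x):\hat f_a(x)\ge\max_{b\in S_j(x)}\hat f_b(x)-2\beta_jw_j(x)\}$
\STATE for $x\notin G_j$, set $w_j(x)=0$ and $S_{j+1}(x)=S_j(x)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:elim}
For all $d,m,n\ge1$, mELIM satisfies $\E\bar R_n\le C\sqrt{dmn\log(em)}$.
\end{theorem}

\paragraph{Remark 1.} The usual elliptical potential argument loses a factor $\log n$. We apply it only between times $k$ and $2k$. For i.i.d.\ contexts this gives the recursion $g_{2k}\le4\log(1+g_k)$ for the normalized squared width, whose solutions stay bounded. The pilot takes the place of regularization, so the estimates are unbiased.

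\subsection{mOFUL-F Algorithm}
When $\log m$ exceeds $d$, a union bound over actions is too expensive. We must accept that some confidence ellipsoids are wrong. Algorithm \ref{alg:oful} modifies the mOFUL algorithm of \cite{tranthe} so that these errors do little harm.

The algorithm keeps a \emph{fallback} action $\pi_j(x)$ and a claimed value $\ell_j(x)$ for it. This pair acts as an extra option $\star$ with $\hat f_\star=\ell_j$ and $v_\star=0$. It plays a role similar to the offline policy in Algorithm 3 of \cite{tranthe}, but is improved after every epoch. With $V_a^\circ$ denoting $V_a$ at the start of the current epoch, put
\[
\Lambda_a=\log\frac{\det V_a}{\det V_a^\circ},\qquad
v_a(x)=\sqrt{d+\Lambda_a}\,\|x\|_{V_a^{-1}},\qquad
b(x)\in\operatorname*{argmax}_{a\in S_j(x)\cup\{\star\}}\big(\hat f_a(x)+2\beta_jv_a(x)\big).
\]
Ties are broken in a fixed order.

\begin{algorithm}[ht]
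\caption{mOFUL-F}\label{alg:oful}
\begin{algorithmic}[1]
\STATE run one pilot of size $\lfloor\sqrt{dn/m}\rfloor$ and set $(V_a,y_a)=(W_a,p_a)$
\STATE $S_0(x)=\{1\le a\le m: a\text{ covers }x\}$, \ $\pi_0=0$, \ $\ell_0=f_0$, \ $\beta_j=\sqrt{32(1+3(J-j))}$
\FOR{$j=0,\dots,J$}
\FOR{$n_j$ rounds}
\STATE if $b(x_t)=\star$, play $\pi_j(x_t)$ without a call; otherwise play and update $b(x_t)$
\ENDFOR
\STATE draw a round $\tau_j$ of this epoch uniformly; restore all $(V_a,y_a)$ to their values before round $\tau_j$
\STATE $\ell_{j+1}(x)=\max\{\ell_j(x),\ \hat f_{b(x)}(x)-\beta_jv_{b(x)}(x)\}$
\STATE $\pi_{j+1}(x)=b(x)$ if $\ell_{j+1}(x)>\ell_j(x)$, and $\pi_{j+1}(x)=\pi_j(x)$ otherwise
\STATE $S_{j+1}(x)=\{a\in S_j(x):\hat f_a(x)+\beta_jv_a(x)>\ell_{j+1}(x)\}$
\STATE $(V_a,y_a)\leftarrow(W_a,p_a)+\frac{d}{4(d+\Lambda_a)}(V_a,y_a)$ for $a=1,\dots,m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:oful}
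For all $d,m,n\ge1$, mOFUL-F satisfies $\E\bar R_n\le Cd\sqrt{mn}$.
\end{theorem}

\paragraph{Remark 2.} Actions are selected with multiplier $2\beta_j$ and removed with multiplier $\beta_j$. Consequently every survivor is at most three times as wide as the selected action, which again yields a bounded recursion. The discount in line 11 stops the self-normalized error from accumulating over epochs. In both algorithms, the functions of $x$ are evaluated on demand from one stored state per epoch, so the running time is polynomial.

\subsection{Learning with a Budget of Reward Calls}
We run mELIM if $\log(em)\le d$, and mOFUL-F otherwise, with horizon $n=B$. Each of these rounds uses a \emph{rule}, that is, a map from contexts to actions fixed before the context arrives. In every later round we apply one of these $B$ rules, chosen uniformly, and make no call. For $m=0$ we always play action $0$.

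\begin{theorem}\label{thm:budget}
For every $0\le m\le K$, this learner makes at most $B$ calls and satisfies
\[
\E R_T\le2\epsilon_{m+1}T+C\,T\gamma_m .
\]
For $m\ge1$, $\delta\in(0,1)$ and $\lambda=\log(3/\delta)$, a variant with at most $B$ calls satisfies, with probability at least $1-\delta$,
\[
R_T\le2\epsilon_{m+1}T+C\,T\sqrt{\lambda(dm\kappa_m+\lambda)/B}.
\]
\end{theorem}

\paragraph{Remark 3.} Take $m=K-L$ and $B=T$. This choice needs no knowledge of $\epsilon$. The worst case of the second term in \eqref{eq:source}, which is $d\sqrt{mT}$ times logarithms, becomes $\sqrt{dmT\min\{d,\log(em)\}}$. Moreover, about $dm\kappa_m/(\epsilon S_x)^2$ calls already bring the regret to order $\epsilon S_xT$, however large $T$ is. If the accuracies are known, optimizing $m$ also decides which supported actions are worth relearning.

\paragraph{Remark 4.} The first term in \eqref{eq:source} has to be read as $\epsilon S_xT$. Let $x\equiv1$. Take a supported action with parameter $\epsilon$ and estimate $0$, and an unsupported action with parameter $\epsilon/2$. While its confidence intervals hold, the $\epsilon$-mOFUL algorithm of \cite{tranthe} always plays the unsupported action. Then $T'=T$, but the regret is $\epsilon T/2$.

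\section{Lower Bound}
\begin{theorem}\label{thm:lower}
Let $1\le m\le K$. For every learner with at most $B$ calls there is an instance satisfying \eqref{eq:acc} on which
\[
\E R_T\ge c\,T\min\{\epsilon_m,\gamma_m\}.
\]
This holds even if the learner knows $P$. The instance has standard Gaussian noise, $\|x\|=1$, $\hat\theta_a=0$ and $\|\theta_a\|\le d\sqrt{m/B}$.
\end{theorem}

In the hard instance, the contexts form a code in dimension $k\approx\kappa_m$. An action is good for a context only if its parameter points along that codeword. The code is chosen so that even deciding whether an action is good for \emph{some} context takes order $k^2/\Delta^2$ calls, where $\Delta$ is the reward scale. Thus bad actions cannot be screened out cheaply.

\begin{corollary}\label{cor}
For all $d\ge1$, $K\ge2$, $1\le B\le T$ and $1\ge\epsilon_1\ge\dots\ge\epsilon_K\ge0$,
\[
c\,T\min_{0\le m\le K}(\epsilon_{m+1}+\gamma_m)\ \le\ R^*\ \le\ C\,T\min_{0\le m\le K}(\epsilon_{m+1}+\gamma_m).
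\]
\end{corollary}

\paragraph{Remark 5.} Suppose that $m\ge1$ actions are unsupported and the others have accuracy at most $\alpha/4$, where $\alpha\le c$. Then average regret $\alpha$ needs order $dm\kappa_m/\alpha^2$ reward calls, and this many suffice. If no action is supported and $B=T$, then $R^*=\Theta(\min\{T,\sqrt{dKT\min\{d,\log K\}}\})$. For $T\ge d^2K$ this is also the minimax rate under the usual assumptions $\|x\|\le1$ and $\|\theta_a\|\le1$.

\section{Conclusion}
We determined the minimax expected regret of disjoint linear contextual bandits with offline estimates and a budget of reward calls, up to universal constants. The constants in our proofs are large, and we do not claim that the dependence on $\delta$ in Theorem \ref{thm:budget} is optimal. If the accuracies are certified in Euclidean norm, which is stronger than \eqref{eq:acc}, our upper bounds still hold, but their dependence on $\epsilon_a$ may be improvable in high dimension.

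\newpage
\appendix
\centerline{\textbf{\Large Supplementary Material}}

\section{Auxiliary Lemmas}
Inside an expectation, $x$ denotes a fresh draw from $P$, independent of everything else. The terms of $\bar R_n$ lie in $[0,2]$, so we may analyze both algorithms as if they ran to the end of epoch $J$. There are then fewer than $2^{J+1}\le4n$ non-pilot rounds.

\begin{lemma}\label{lem:cover}
Let $W=\sum_{i\le s}x_ix_i^\top$ for $s\ge0$ independent draws from $P$, and let $\psi_s(z)=\PP(zz^\top\not\preceq W)$. Then $\E\psi_s(x)\le2d/(s+1)$.
\end{lemma}
\begin{proof}
Put $x_{s+1}=x$ and $G=W+xx^\top$. The numbers $x_i^\top G^{-1}x_i$, $i\le s+1$, are exchangeable and sum to $\operatorname{rank}G\le d$. So $\PP(x^\top G^{-1}x>1/2)\le2d/(s+1)$. Outside this event $xx^\top\preceq G/2$, which is the same as $xx^\top\preceq W$.
\end{proof}

\begin{lemma}[Elliptical potential, cf.\ Lemma 11 of \cite{oful}]\label{lem:pot}
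Let $V_t=V_0+\sum_{i\le t}z_iz_i^\top$ in dimension $D$, with $z_iz_i^\top\preceq V_0$ for all $i$. Then
\[
\sum_{t\le k}\|z_t\|^2_{V_{t-1}^{-1}}\le2\log\frac{\det V_k}{\det V_0}\le2D\log\Big(1+\frac1D\sum_{t\le k}\|z_t\|_{V_0^{-1}}^2\Big).
\]
\end{lemma}
\begin{proof}
We have $\det V_t/\det V_{t-1}=1+\|z_t\|^2_{V_{t-1}^{-1}}$, and $u\le2\log(1+u)$ on $[0,1]$. This gives the first inequality. The second is the AM--GM inequality for the eigenvalues of $V_0^{-1/2}V_kV_0^{-1/2}$ on the range of $V_0$, padded with ones to a list of length $D$.
\end{proof}

\section{Proof of Theorem \ref{thm:elim}}
\paragraph{Bounding the pilot.} Let $s=\lfloor\sqrt{dn_j/(mq)}\rfloor$. The pilot of epoch $j$ lasts $mqs\le\sqrt{dmqn_j}$ rounds. Each $W_a$ is a sum of $q$ independent blocks of size $s$, so $a$ fails to cover a point $z$ with probability at most $\psi_s(z)^q$. Since $\min\{1,u\}\le u^{1/q}$ and $m^{1/q}\le2$, Lemma \ref{lem:cover} gives
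\begin{equation}\label{eq:G}
\PP(x\notin G_j)\le\E\min\{1,m\psi_s(x)^q\}\le2\E\psi_s(x)\le4\sqrt{dmq/n_j}.
\end{equation}

\paragraph{Bounding the widths.} Fix epoch $j$ and put $D=dm$. Represent an update of $a$ at $x_t$ by $z_t=e_a\otimes x_t\in\mathbb R^D$, and a round without an update by $z_t=0$. Let $V_t$ be the block-diagonal matrix with blocks $V_a$ after $t$ non-pilot rounds of the epoch.

Let $\chi_t$ be the expected largest squared width in $S_j(x)$ at that time, counted as zero when $x\notin G_j$. Then $\chi_t\le1$, and $\chi_t$ is nonincreasing. Each context is independent of the past, so the selection rule gives
\[
\E\|z_t\|^2_{V_{t-1}^{-1}}=\chi_{t-1},\qquad \E\|z_t\|^2_{V_k^{-1}}\le\chi_k\quad(t>k).
\]
Apply Lemma \ref{lem:pot} to rounds $k+1,\dots,2k$. By Jensen's inequality,
\[
k\chi_{2k}\le\sum_{t=k+1}^{2k}\chi_{t-1}\le2D\log(1+k\chi_k/D).
\]
Thus $g_k=k\chi_k/D$ satisfies $g_{2k}\le4\log(1+g_k)$ and $g_1\le1$. As $4\log11<10$, induction gives $g_{n_j}\le10$, that is,
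\begin{equation}\label{eq:w}
\E w_j(x)^2\le10dm/n_j .
\end{equation}

\paragraph{Bounding the estimation error.} Condition on the earlier epochs, on all contexts of epoch $j$, and on $x\in G_j$. This fixes the actions of epoch $j$, while its noises remain independent and $1$-subgaussian. Since $x$ lies in the range of $V_a$, the final error $\hat f_a(x)-f_a(x)$ is centered and $\|x\|_{V_a^{-1}}$-subgaussian. Hence
\[
Z=\max_{a\in S_j(x)}|\hat f_a(x)-f_a(x)|
\]
exceeds $uw_j(x)$ with conditional probability at most $2me^{-u^2/2}$.

Let $\phi_j(x)=2Z\,\one\{Z>\beta_jw_j(x)\}$ on $G_j$, and $\phi_j=0$ elsewhere. Integrating the tail and using $\beta_j\ge1$ and \eqref{eq:w},
\begin{equation}\label{eq:phi}
\E\phi_j(x)\le2(\beta_j+\beta_j^{-1})\,2me^{-\beta_j^2/2}\,\E w_j(x)\le4\beta_j2^{j-J}\sqrt{10dm/n_j}.
\end{equation}

\paragraph{Bounding the regret.} Let $F_j(x)=\max_{a\in S_j(x)}f_a(x)$, so that $F_0=F$. For $x\in G_j$, the best action of $S_j(x)$ survives when $Z\le\beta_jw_j(x)$. The empirically best action always survives, and its value is at least $F_j(x)-2Z$. Therefore $F_j-F_{j+1}\le\phi_j$ everywhere. Also, for $x\in G_j$ and $a\in S_{j+1}(x)$,
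\[
F_j(x)-f_a(x)\le2Z+2\beta_jw_j(x)\le4\beta_jw_j(x)+\phi_j(x).
\]
A non-pilot round of epoch $j+1$ therefore costs at most
\[
2\cdot\one\{x_t\notin G_j\cap G_{j+1}\}+4\beta_jw_j(x_t)+\sum_{i\le j}\phi_i(x_t).
\]
Each $\phi_i$ is charged in fewer than $2^{J+1}$ rounds. We add the pilots and the single non-pilot round of epoch $0$. By \eqref{eq:G}--\eqref{eq:phi} and $q\le C\beta_j^2$,
\[
\E\bar R_n\le C\sum_{j\le J}\beta_j\sqrt{dmn_j}\le C\sqrt{dmn}\sum_{i\ge0}2^{-i/2}\sqrt{\log(em)+i}\le C\sqrt{dmn\log(em)}. \qquad\square
\]

\section{Proof of Theorem \ref{thm:oful}}
A subscript $t$ denotes the value just before round $t$. Put $\xi_a=\|y_a-V_a\theta_a\|_{V_a^{-1}}$. For a round $t$ of epoch $j$ define
\[
\zeta_{a,t}=\big(\xi_{a,t}-\beta_j\sqrt{d+\Lambda_{a,t}}\big)_+,\qquad e_{a,t}(x)=\zeta_{a,t}\|x\|_{V_{a,t}^{-1}},\qquad e_{\star,t}=0 .
\]
By Cauchy--Schwarz, every $a\in S_j(x)$ satisfies
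\begin{equation}\label{eq:conf}
|\hat f_{a,t}(x)-f_a(x)|\le\beta_jv_{a,t}(x)+e_{a,t}(x).
\end{equation}

\begin{lemma}\label{lem:zeta}
Let $\bar\zeta_{a,j}$ be the maximum of $\zeta_{a,t}$ over epoch $j$. Then $\E\bar\zeta_{a,j}^4\le C\,16^{j-J}$.
\end{lemma}
\begin{proof}
Fix $a$ and drop it from the notation. Call a random variable $E\ge0$ \emph{light} if $\PP(E>u)\le e^{-u}$ for all $u\ge0$.

Let $\xi_{\rm p}$ be the value of $\xi$ after the pilot. Given the pilot contexts, $\xi_{\rm p}=\|\Pi\eta\|$, where $\eta$ is the noise vector and $\Pi$ is an orthogonal projection of rank at most $d$. For an independent standard Gaussian vector $g$,
\[
\E e^{\|\Pi\eta\|^2/4}=\E e^{\langle\Pi g,\eta\rangle/\sqrt2}\le\E e^{\|\Pi g\|^2/4}\le2^{d/2}.
\]
So $\xi_{\rm p}^2\le2d\log2+4E_{\rm p}$ with $E_{\rm p}$ light.

We next use Theorem 1 of \cite{oful}. It concerns predictable vectors $z_s$, conditionally $1$-subgaussian noises $\eta_s$, and $V_t=V^\circ+\sum_{s<t}z_sz_s^\top$ with $V^\circ\succ0$. It states that, with probability at least $1-e^{-u}$,
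\[
\Big\|\sum_{s<t}\eta_sz_s\Big\|^2_{V_t^{-1}}\le\log\frac{\det V_t}{\det V^\circ}+2u\quad\text{for all }t .
\]
Apply it on the range of $W_a$, conditionally on the start of epoch $j$, with $z_s=x_s\one\{a\text{ is updated in round }s\}$. Write $\xi_{(j)}$ for the value of $\xi$ at the start of the epoch. The triangle inequality gives a light $E_j$ such that, throughout the epoch,
\begin{equation}\label{eq:in}
\xi_t^2\le2\xi_{(j)}^2+2\Lambda_t+4E_j .
\end{equation}

The function $\|y\|^2_{V^{-1}}=\sup_z(2\langle y,z\rangle-z^\top Vz)$ is subadditive and positively homogeneous in $(V,y)$. Line 11 and \eqref{eq:in} therefore give
\[
\xi_{(j+1)}^2\le\xi_{\rm p}^2+\frac{d\,\xi_{\tau_j}^2}{4(d+\Lambda_{\tau_j})}\le\xi_{\rm p}^2+\tfrac12\xi_{(j)}^2+\tfrac d2+E_j .
\]
Since $\xi_{(0)}=\xi_{\rm p}$, induction yields $\xi_{(j)}^2\le2\xi_{\rm p}^2+d+\sum_{i<j}2^{i+1-j}E_i$. Substituting into \eqref{eq:in},
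\[
\xi_t^2\le8d+2\Lambda_t+24Z_j,\qquad Z_j=\frac1{24}\Big(16E_{\rm p}+4\sum_{i\le j}2^{i-j}E_i\Big).
\]
Let $u=1+3(J-j)$. Then $\beta_j^2(d+\Lambda_t)\ge8d+2\Lambda_t+24u$, so $\bar\zeta_j^2\le24(Z_j-u)_+$. The variable $Z_j$ is a combination of light variables with nonnegative weights of sum at most one. By convexity, $\E(Z_j-u)_+^2\le2e^{-u}\le16^{j-J}$.
\end{proof}

Let $v_a^\circ$ denote $v_a$ at the start of epoch $j$. Define $h_j=\E\max_{a\in S_j(x)}v_a^\circ(x)^2$, where an empty maximum is zero. Let $Q_{a,j}$ be the sum of $v_{a,t}(x_t)^2$ over the rounds of epoch $j$ in which $a$ is updated.

\begin{lemma}\label{lem:Q}
We have $h_j\le Cmd^2/n_j$, $\ \E\sum_aQ_{a,j}\le Cmd^2$ and $\ \E\sum_aQ_{a,j}^2\le Cmd^4$.
\end{lemma}
\begin{proof}
Put $g_j=n_jh_j/(md^2)$. Let $Y_a$ be the sum of $\|x_t\|^2_{(V_a^\circ)^{-1}}$ over the updates of $a$ in epoch $j$. Then $\E\sum_aY_a\le n_jh_j/d=mdg_j$.

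Since $V_a^\circ\succeq W_a$, Lemma \ref{lem:pot} applies. With $\varrho=\log(1+Y_a/d)$, it gives $\Lambda_{a,t}\le d\varrho$ and $Q_{a,j}\le2d^2\varrho(1+\varrho)$. Comparing Taylor coefficients shows that $\varrho^2(1+\varrho)^2\le24(e^\varrho-1)$, so $Q_{a,j}^2\le96d^3Y_a$. With Cauchy--Schwarz we obtain
\begin{equation}\label{eq:Q}
\E\sum_aQ_{a,j}^2\le96md^4g_j,\qquad\E\sum_aQ_{a,j}\le10md^2\sqrt{g_j}.
\end{equation}

Now consider the state restored in line 7. Let $a\in S_{j+1}(x)$ and $b=b(x)$. At $x$ we have
\[
\hat f_a+\beta_jv_a>\hat f_b-\beta_jv_b,\qquad\hat f_a+2\beta_jv_a\le\hat f_b+2\beta_jv_b .
\]
Subtracting gives $v_a\le3v_b$. By line 11, the value of $v_a(x)$ at the start of the next epoch is at most twice its restored value. Since $\tau_j$ is uniform and each $x_t$ is independent of the past,
\[
h_{j+1}\le36\,\E\,v_{b_{\tau_j}(x),\tau_j}(x)^2=\frac{36}{n_j}\E\sum_aQ_{a,j}.
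\]
Hence $g_{j+1}\le720\sqrt{g_j}$. The definition of covering gives $h_0\le d$, so $g_0\le1$. Thus $g_j\le720^2$ for all $j$, and \eqref{eq:Q} completes the proof.
\end{proof}

\paragraph{Bounding the confidence failures.} Fix a deterministic maximizer $a^*(x)\in\{0,\dots,m\}$ of $f_a(x)$. For $t$ in epoch $j$, put $e_t(x)=e_{b_t(x),t}(x)$. Put $e_t^*(x)=e_{a^*(x),t}(x)$ if $a^*(x)\in S_j(x)$, and $e_t^*(x)=0$ otherwise. Note that $\|x\|_{V_{a,t}^{-1}}\le\min\{v_{a,t}(x),v_a^\circ(x)\}$.

Two applications of Cauchy--Schwarz, followed by Lemmas \ref{lem:zeta} and \ref{lem:Q}, give
\begin{align}
\sum_{t\in\text{epoch }j}\E e_t(x_t)&\le\Big(n_j\E\sum_a\bar\zeta_{a,j}^2Q_{a,j}\Big)^{1/2}\notag\\
&\le\sqrt{n_j}\Big(\E\sum_a\bar\zeta_{a,j}^4\cdot\E\sum_aQ_{a,j}^2\Big)^{1/4}\le C2^{j-J}d\sqrt{mn_j}.\label{eq:e}
\end{align}
The index $a^*(x_t)$ is independent of $(\zeta_{a,t})_a$. Therefore
\begin{equation}\label{eq:estar}
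\sum_{t\in\text{epoch }j}\E e_t^*(x_t)\le n_j\Big(h_j\max_a\E\bar\zeta_{a,j}^2\Big)^{1/2}\le C2^{j-J}d\sqrt{mn_j}.
\end{equation}
As $\tau_j$ is uniform, these two bounds imply
\begin{equation}\label{eq:etau}
2^{J+1}\,\E(e_{\tau_j}+e^*_{\tau_j})(x)\le Cd\sqrt{mn_j}.
\end{equation}

\paragraph{Bounding the regret.} For $t$ in epoch $j$, let $U_t(x)$ be the maximal value in the definition of $b_t(x)$. Then $U_t\ge\ell_j\ge f_0\ge-1$. We claim that
\[
F(x)-U_t(x)\le2\cdot\one\{a^*(x)\notin S_0(x)\cup\{0\}\}+e_t^*(x)+\sum_{i<j}e^*_{\tau_i}(x).
\]
This is clear if $a^*(x)=0$ or if $a^*(x)$ does not cover $x$. If $a^*(x)\in S_j(x)$, it follows from \eqref{eq:conf}. Otherwise $a^*(x)$ was removed at the end of some epoch $i<j$. Then line 10 and \eqref{eq:conf} give $\ell_j(x)\ge\ell_{i+1}(x)\ge F(x)-e^*_{\tau_i}(x)$.

Next, the action $a$ played at $x$ satisfies
\[
U_t(x)-f_a(x)\le3\beta_jv_{b_t(x),t}(x)+e_t(x)+\sum_{i<j}e_{\tau_i}(x).
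\]
If $b_t(x)\ne\star$, this follows from \eqref{eq:conf}. If $b_t(x)=\star$, the left side is $\ell_j(x)-f_{\pi_j(x)}(x)$. It is zero if the fallback at $x$ never changed. If the fallback last changed at the end of epoch $i$, it is at most $e_{\tau_i}(x)$ by \eqref{eq:conf}.

Add the two inequalities at $x=x_t$ and sum over $t$. The pilot costs at most $2\sqrt{dmn}$. All $W_a$ have the same law, so by Lemma \ref{lem:cover} the indicator has mean at most $2\sqrt{dm/n}$. By Lemma \ref{lem:Q} and Cauchy--Schwarz, the values $v_{b_t(x_t),t}(x_t)$ of epoch $j$ have expected sum at most $Cd\sqrt{mn_j}$. Together with \eqref{eq:e}--\eqref{eq:etau},
\[
\E\bar R_n\le C\sqrt{dmn}+C\sum_{j\le J}\beta_jd\sqrt{mn_j}\le Cd\sqrt{mn}.\qquad\square
\]

\section{Proof of Theorem \ref{thm:budget}}
For $m=0$, \eqref{eq:red} holds with $\bar R_T=0$. For $m\ge1$, each round after the first $B$ adds $\E\bar R_B/B$ to $\E\bar R_T$. Theorems \ref{thm:elim} and \ref{thm:oful} give $\E\bar R_T=(T/B)\E\bar R_B\le CT\gamma_m$. The first claim follows from \eqref{eq:red}.

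For the second claim we use a standard confidence-boosting argument. Let $k=\lceil\lambda\rceil$. The bound is trivial if $k>B$, so assume $n=\lfloor B/k\rfloor\ge1$. Let $A=C\sqrt{dm\kappa_mn}$ be the bound on $\E\bar R_n$, and put $\sigma=2\sqrt{n\log(6k/\delta)}$.

Run $k$ independent copies with horizon $n$ for $n$ stages, giving each remaining copy one round per stage. Let $H_i(t)$ be the total reward of copy $i$ after stage $t$. Here action $0$ is credited with $f_0$, and the reward of any other action is called. After each stage, drop every copy that trails the leader by more than $eA+2\sigma$. After stage $n$, fix a remaining copy and use a uniformly drawn rule of that copy in each round. This takes at most $kn\le B$ calls.

For the analysis, give each copy its own i.i.d.\ stream, so that its run is defined even after it is dropped. Let $D_i(t)$ be the sum of $\int(F(x)-f_{\pi(x)}(x))\,dP(x)$ over its first $t$ rules $\pi$. Then $H_i(t)+D_i(t)-t\,\E F(x)$ is a martingale with $\sqrt2$-subgaussian increments. By the maximal inequality, with probability at least $1-\delta/3$ all $k$ martingales stay in $[-\sigma,\sigma]$. By Markov's inequality and independence, with probability at least $1-e^{-k}\ge1-\delta/3$ some copy has $D_i(n)\le eA$.

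On these two events that copy is never dropped. Comparing with it, every copy $i'$ that survives stage $t$ has $D_{i'}(t)\le2eA+4\sigma$. So no copy accumulates more than $A'=2eA+4\sigma+2$ while it is in use. The conditional means of the terms of $\bar R_T$ thus sum to at most $kA'+TA'/n\le2TA'/n$. By the Azuma--Hoeffding inequality, $\bar R_T$ exceeds this sum by more than $\sqrt{2T\lambda}$ with probability at most $\delta/3$. Since $n\ge B/(2k)$ and $\sigma\le C\sqrt{n\lambda}$, the claim follows from \eqref{eq:red}. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}
For an integer $k$, let $\nu$ be the uniform distribution on $\mathcal H=\{\pm k^{-1/2}\}^k$. Put $N=\lceil e^{k/20}\rceil$ and $M=e^{k/50}$.

An \emph{$(n,\Delta)$-experiment} is a randomized procedure that accesses an unknown $\omega\in\mathbb R^k$ only through at most $n$ measurements $\Delta\langle z,\omega\rangle+\mathcal N(0,1)$. The vectors $z$ have norm at most one and may be chosen adaptively. Its transcript $Y$ includes its internal randomness. We write $\PP_\omega$ for the law of $Y$, and $\PP_\nu=\int\PP_\omega\,d\nu(\omega)$.

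\begin{lemma}[Soft covering for adaptive measurements]\label{lem:code}
There is a universal integer $k_0$ with the following property. For $k\ge k_0$ there are $u_1,\dots,u_N\in\mathcal H$ and a distribution $\nu_0$ on $\mathcal H$ such that:
\begin{enumerate}
\item[(a)] $\langle u_i,u_{i'}\rangle\le1/2$ for $i\ne i'$, and $\langle u_i,\omega\rangle\le1/2$ for all $i$ and all $\omega$ in the support of $\nu_0$;
\item[(b)] for every $(n,\Delta)$-experiment with $n\Delta^2\le k^2/1000$ and all events $A,A_1,\dots,A_N$,
\[
\frac1N\sum_i\PP_{u_i}(A)\le\PP_{\nu_0}(A)+\frac1{20},\qquad
\frac1N\sum_i\PP_{u_i}(A_i)\le\frac MN\sum_i\PP_{\nu_0}(A_i)+\frac1{20}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Below, $o(1)$ denotes quantities that depend only on $k$ and vanish as $k\to\infty$.

\emph{The code.} Draw $u_1,\dots,u_N$ independently from $\nu$. By Hoeffding's inequality, $\nu\{\omega:\langle u,\omega\rangle>1/2\}\le e^{-k/8}$ for each $u\in\mathcal H$. So the first part of (a) fails with probability at most $N^2e^{-k/8}=o(1)$.

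For a class of sets of VC dimension $h$, the expected largest difference between empirical and true measure on $N$ samples is at most $C\sqrt{h/N}$ \cite[Section 8.3]{vershynin}. The sets $\{p>0\}$, with $p$ a polynomial of degree at most two, form a class of VC dimension at most $(k+1)^2$. By Markov's inequality we can thus fix a code that satisfies the first part of (a) and
\begin{equation}\label{eq:vc}
\sup_{\deg p\le2}\Big|\frac1N\sum_i\one\{p(u_i)>0\}-\nu\{p>0\}\Big|\le\frac{Ck}{\sqrt N}.
\end{equation}
Let $\nu_0$ be $\nu$ conditioned on $\max_i\langle u_i,\omega\rangle\le1/2$. Its total variation distance from $\nu$ is at most $Ne^{-k/8}$. Neither the code nor $\nu_0$ depends on the experiment.

\emph{The information.} Fix an experiment and let $\omega\sim\nu$. Let $\omega^{(l)}$ be $\omega$ with coordinate $l$ set to zero. The coordinates are independent, so the chain rules for mutual information and relative entropy give
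\[
I(\omega;Y)\le\sum_lI(\omega_l;Y\mid\omega_{-l})\le\sum_l\E\,\mathrm{KL}(\PP_\omega\|\PP_{\omega^{(l)}})=\frac{\Delta^2}{2k}\E\sum_t\|z_t\|^2\le\frac k{2000}.
\]
Let $\rho(\omega,y)=\frac{d\PP_\omega}{d\PP_\nu}(y)$. Under the joint law of $(\omega,Y)$ we have $\PP(\log\rho<-u)\le e^{-u}$, so $\E(\log\rho)_+\le I(\omega;Y)+1$. Markov's inequality gives
\begin{equation}\label{eq:tail}
\PP(\rho(\omega,Y)>M)\le\frac1{40}+\frac{50}k .
\end{equation}

\emph{Truncation.} For each fixed transcript $y$, the function $\log\rho(\cdot,y)$ is a polynomial of degree at most two. This holds for adaptive measurements too, because the transcript fixes the vectors $z_t$. Put $\bar\rho=\min\{\rho,M\}=\int_0^M\one\{\rho>s\}\,ds$. By \eqref{eq:vc}, for every $y$,
\[
\Big|\frac1N\sum_i\bar\rho(u_i,y)-\int\bar\rho(\omega,y)\,d\nu(\omega)\Big|\le\frac{CkM}{\sqrt N}=o(1).
\]
The ratio $\rho$ integrates to one in $\omega$ against $\nu$, and in $y$ against $\PP_\nu$. The first fact gives $\frac1N\sum_i\bar\rho(u_i,y)\le1+o(1)$. The second, with \eqref{eq:tail}, gives
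\[
\frac1N\sum_i\int(\rho-\bar\rho)(u_i,y)\,d\PP_\nu(y)\le\iint(\rho-\bar\rho)\,d\nu\,d\PP_\nu+o(1)\le\frac1{40}+o(1).
\]
Splitting $\rho=\bar\rho+(\rho-\bar\rho)$, we conclude that
\[
\frac1N\sum_i\PP_{u_i}(A)\le\PP_\nu(A)+\frac1{40}+o(1),\qquad
\frac1N\sum_i\PP_{u_i}(A_i)\le\frac MN\sum_i\PP_\nu(A_i)+\frac1{40}+o(1).
\]
Replacing $\nu$ by $\nu_0$ costs at most $MNe^{-k/8}=o(1)$. This proves (b).
\end{proof}

We now prove the theorem. Let $k=\lfloor\kappa_m\rfloor$, so that $k\le d$ and $m\ge e^{k-1}$. Enlarge $k_0$ so that $k\ge k_0$ implies $N\le m/2$ and $M\le N/10$. We take $\hat\theta_a=0$ for all $a$, and $\theta_a=0$ for $a>m$.

In each case below we give a prior with $|f_a|\le\Delta\le\epsilon_m$, so \eqref{eq:acc} holds. We then show that every round $t$ has expected regret at least $c\Delta$ under the prior. We regard the learner's random seed as part of the history before round $t$.

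\paragraph{Case 1: $k\ge k_0$.} Use $H=\lfloor d/k\rfloor$ disjoint blocks of $k$ coordinates. The context is indexed by a uniform pair $(l,i)\in\{1,\dots,H\}\times\{1,\dots,N\}$. It equals $u_i$ in block $l$ and zero elsewhere. Set
\[
n=\Big\lfloor\frac{20B}{mH}\Big\rfloor,\qquad\Delta=\min\Big\{\epsilon_m,\ k\sqrt{\frac{mH}{20000B}}\Big\}.
\]
Then $n\Delta^2\le k^2/1000$. Since $k^2H\ge d\kappa_m/4$, we also have $\Delta\ge c\min\{\epsilon_m,\gamma_m\}$.

For $a\le m$, block $l$ of $\theta_a$ is $\Delta\omega_{a,l}$, and unused coordinates are zero. The vectors $\omega_{a,l}$ are independent. Each equals $u_i$ with probability $1/m$ for every $i$, and is drawn from $\nu_0$ with the remaining probability $1-N/m\ge1/2$. Note that $\|\theta_a\|=\Delta\sqrt H\le d\sqrt{m/B}$.

Call $a\le m$ a \emph{match} for $(l,i)$ if $\omega_{a,l}=u_i$. A match has mean reward $\Delta$. By (a), every other action has mean reward at most $\Delta/2$. A match exists with probability $1-(1-1/m)^m\ge1-1/e$. Let $\pi(l,i)$ be the action that the learner would choose in round $t$ at context $(l,i)$. It plays a match with probability
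\[
p=\frac1{mH}\sum_{a\le m}\sum_{l\le H}\ \frac1N\sum_{i\le N}\PP\big(\pi(l,i)=a\mid\omega_{a,l}=u_i\big).
\]

Fix $(a,l)$, and consider the following procedure with unknown vector $\omega_{a,l}$. It draws all other $\omega_{a',l'}$ from the prior and simulates the first $t-1$ rounds. It aborts if the learner requests an $(n+1)$-th reward of action $a$ in block $l$. This is an $(n,\Delta)$-experiment.

Let $A^{a,l}$ be the event that it aborts. Let $A_i^{a,l}$ be the event that it does not abort and $\pi(l,i)=a$. The prior gives weight at least $1/2$ to $\nu_0$, so $\PP_{\nu_0}\le2\PP$. By (b),
\[
\frac1N\sum_i\PP\big(\pi(l,i)=a\mid\omega_{a,l}=u_i\big)\le2\PP(A^{a,l})+\frac{2M}N\sum_i\PP(\pi(l,i)=a)+\frac1{10}.
\]
In any run, at most $B/(n+1)\le mH/20$ pairs $(a,l)$ receive more than $n$ calls. So $\sum_{a,l}\PP(A^{a,l})\le mH/20$. Also $\sum_a\PP(\pi(l,i)=a)\le1$. Averaging over $(a,l)$ gives
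\[
p\le\frac1{10}+\frac{2M}m+\frac1{10}\le\frac3{10}.
\]
The expected regret of round $t$ is therefore at least $\frac\Delta2(1-\frac1e-\frac3{10})\ge\Delta/7$.

\paragraph{Case 2: $k<k_0$.} Here $\gamma_m\le\sqrt{k_0dm/B}$, and the classical multi-armed argument suffices. Let the context be uniform on the standard basis $e_1,\dots,e_d$. Set
\[
n=\lfloor10B/d\rfloor,\qquad\Delta=\min\big\{\epsilon_m,\sqrt{dm/(250B)}\big\}.
\]
For each coordinate $l$, choose a hypothesis independently and uniformly from the following list. If $m\ge2$, there are $m$ hypotheses: one action $a\le m$ has $\theta_{a,l}=\Delta$, and the others have $0$. If $m=1$, there are two hypotheses: $\theta_{1,l}=\pm\Delta$. Different hypotheses have disjoint sets of optimal actions at $e_l$. Since $K\ge2$, any other action costs $\Delta$. Again $\|\theta_a\|\le\Delta\sqrt d\le d\sqrt{m/B}$.

Fix $l$, and abort the first $t-1$ rounds if an $(n+1)$-th call at $e_l$ is requested. Averaged over $l$, the probability of aborting is at most $1/10$. Let $\PP_h$ be the law of this stopped run under hypothesis $h$, with the other coordinates drawn from the prior. Let $\PP_0$ be its law when coordinate $l$ of every parameter is zero.

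The divergence $\mathrm{KL}(\PP_0\|\PP_h)$ equals $\Delta^2/2$ times the $\PP_0$-expected number of calls at $e_l$ to the action changed by $h$. Its average over $h$ is thus at most $n\Delta^2/(2m)$. By Pinsker's inequality and the disjointness above, the probability of not aborting and then choosing an optimal action at $e_l$ is at most
\[
\frac12+\sqrt{\frac{n\Delta^2}{4m}}\le\frac6{10}.
\]
Hence round $t$ has expected regret at least $3\Delta/10$.

In both cases, we sum over $t$ and pick an instance whose expected regret is at least the average under the prior. \hfill$\square$

\section{Proof of Corollary \ref{cor}}
The upper bound is Theorem \ref{thm:budget} with the best $m$. By Theorem \ref{thm:lower}, $R^*\ge cT\Gamma$, where $\Gamma=\max_{1\le m\le K}\min\{\epsilon_m,\gamma_m\}$. Let $m$ be the largest index with $\gamma_m\le\epsilon_m$, or $m=0$ if there is none. Then $\gamma_m\le\Gamma$. Moreover, either $m=K$ or $\epsilon_{m+1}<\gamma_{m+1}$, and in both cases $\epsilon_{m+1}\le\Gamma$. Therefore $\epsilon_{m+1}+\gamma_m\le2\Gamma$. \hfill$\square$

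\end{document}
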